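\documentclass[a4paper,orivec]{llncs}
\usepackage{amsmath,amssymb}
\def\ci{\!\perp\!}
\def\ra{\rightarrow}
\def\la{\leftarrow}
\def\lwf{\mathrm{lwf}}
\def\amp{\mathrm{amp}}
\def\sep{\mathrm{sep}}

\begin{document}

\title{Every LWF and AMP Chain Graph Is the Conjunction of a Few Causal Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Pe\~na showed that every LWF or AMP chain graph is inclusion optimal wrt the independencies on which two causal models agree. We ask how many causal models are needed to obtain the chain graph exactly, if their independencies are imposed jointly instead. For Gaussian and for positive discrete distributions, we determine the worst case for every number $n$ of nodes. It is about $\sqrt{2n}$ for LWF and $\sqrt{n}$ for AMP chain graphs. For arbitrary discrete distributions, it is asymptotic to $n/\log_2 n$ and $n/\log_\gamma n$ respectively, where $\gamma$ is the growth rate of the maximum number of minimal separators of a graph. Selection bias is essential: Without it, the worst case is at least linear for positive distributions and exponential in general.
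\end{abstract}

\section{Introduction}

Chain graphs (CGs) under the Lauritzen-Wermuth-Frydenberg (LWF) interpretation \cite{Fry} and the Andersson-Madigan-Perlman (AMP) interpretation \cite{AMP} are hard to explain causally. Some of them represent independence models that no directed and acyclic graph (DAG) represents, even with latent and selection nodes \cite[Section 9.4]{RS}. Explanations have therefore appealed to equilibria \cite{LR} or to deterministic nodes \cite{MAMP}. Pe\~na \cite{Pena} proposes to use several causal models instead of one. He splits a CG into its directed and its undirected part, and explains the latter by selection bias. He then proves that the CG is inclusion optimal wrt the intersection of the two independence models. However, the intersection may contain independencies that the CG lacks, and he doubts that other causal models could always close this gap.

There is a second classical way of combining independence models, namely their union \cite{SM}. The intersection suits a system that obeys one of the causal models at a time. The union suits a group of experts each of whom gives a correct but partial account of the independencies in the domain. In this paper, we ask for a set of causal models such that a probability distribution satisfies the CG iff it satisfies every model in the set. Such a set always exists, because a single independence can be expressed by a DAG. The question is how small the set can be. Its minimum size measures how far the CG is from being a causal model. In particular, do two models still suffice, as in \cite{Pena}?

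They do not, but few are needed. The table below gives the number of causal models needed in the worst case by a CG with $n\geq 2$ nodes. Here $\gamma$ is the exponential growth rate of the maximum number of minimal separators of an undirected graph (UG). It is known that $1.44<\gamma<1.62$ \cite{FV,GM}.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l@{\quad}c@{\quad}c}
\hline
Distributions & LWF & AMP\\
\hline
Regular Gaussian & $\lfloor(\sqrt{8n-7}-1)/2\rfloor$ & $\lfloor(\sqrt{4n+9}-1)/2\rfloor$\\
Positive discrete & $\lfloor(\sqrt{8n-7}-1)/2\rfloor$ & $\lfloor(\sqrt{4n-7}+1)/2\rfloor$\\
All discrete & $(1+o(1))\,n/\log_2 n$ & $(1+o(1))\,n/\log_\gamma n$\\
\hline
\end{tabular}
\end{center}
The lower bounds allow any number of latent and selection nodes and any causal ordering. The upper bounds for LWF CGs use no latent nodes.

It is worth comparing these results with earlier work. The block-recursive Markov properties \cite{AMP,Fry} can be turned into roughly one causal model per connectivity component, which gives a linear upper bound. The examples in \cite{RS} give the lower bound two. We know of no better earlier bounds. Several graphs have been imposed on one distribution in order to reason about independence \cite{Sha} and to define Gaussian models \cite{BKKR}, and the consequences of two DAGs are undecidable in general \cite{Li}. These works start from the graphs and do not minimize their number. The closest work is on the chordality of an UG, i.e. the least number of chordal graphs whose edge sets intersect in that of the UG \cite{CR,MS}. This amounts to our problem for UGs, positive distributions and decomposable models. The chordality is at most the chromatic number, and its maximum is $\lfloor n/2\rfloor$. We borrow from that literature the use of colorings and matchings, as well as the cocktail party graph \cite{Rob}. What is new in our setting is that selection bias can account for a whole component at once, but possibly at the price of all the independencies among the earlier nodes. This trade-off produces the rates in the table.

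Section \ref{sec:pre} fixes the terminology. Section \ref{sec:tools} studies what one causal model can and cannot contribute. Sections \ref{sec:pos} and \ref{sec:all} prove the results for positive and for arbitrary distributions. Section \ref{sec:dis} contains some final remarks.

\section{Preliminaries}\label{sec:pre}

We follow the terminology of \cite{Pena}. Let $G$ be a CG over a set $V$ of $n$ nodes, and let $G_U$ be the UG formed by its undirected edges. We call the connectivity components of $G$ blocks, and number them $b_1,\ldots,b_m$ so that every directed edge points to a later block. Let $V_i=b_1\cup\ldots\cup b_i$ and $V_0=\emptyset$. The parents in $G$ of a set $A$ are denoted by $pa(A)$.

The \emph{moral graph for} a set of nodes is obtained by closing the set under parents and neighbors, taking the induced subgraph, joining every two parents of a common block of this subgraph, and dropping the directions. In a LWF CG, $X\ci_G Y|Z$ iff $Z$ meets every path between $X$ and $Y$ in the moral graph for $X\cup Y\cup Z$. This is equivalent to the definition through routes in \cite{Pena}, see \cite{Stu}, and it applies in particular to DAGs. In an AMP CG, an occurrence of $v$ in a route is triplex if it has the form $u\ra v\la w$, $u\ra v-w$ or $u-v\la w$. The route is $Z$-open if its triplex occurrences are in $Z$ and the others are not. Then, $X\ci_G Y|Z$ iff no route between $X$ and $Y$ is $Z$-open.

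If $x\ci_G y|Z$, then we call $Z$ a \emph{separator} of $\{x,y\}$. Under both interpretations, a pair has a separator iff it is non-adjacent, and a separator meets every undirected path between the two nodes. The set $I(G)$ of separations is a graphoid \cite{LS}, and its statements within $V_i$ are those of the subgraph induced by $V_i$. We use symmetry, decomposition and weak union without always mentioning them.

A \emph{causal model} over $V$ is a DAG $D$ over $V\cup L\cup S$, where $L$ contains the latent nodes and $S$ the selection nodes. Its statements are those of $[I(D)]_L^S$. That is, for $X,Y,Z\subseteq V$, we write $X\ci_D Y|Z$ if $Z\cup S$ separates $X$ from $Y$ in the DAG. A causal model over $V$, or over a subset of it, is \emph{sound} if all its statements are in $I(G)$.

Let $\mathcal N$ denote the regular Gaussian distributions over $V$. Fix for each node a finite state space with at least two states. Let $\mathcal P$ denote all the distributions on these spaces, and $\mathcal P^+$ the strictly positive ones. The choice of state spaces will not matter.

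\begin{definition}
A non-empty set of causal models over $V$ \emph{generates} $G$ over a class $\mathcal C$ if the models are sound, and every distribution in $\mathcal C$ that satisfies their statements satisfies $I(G)$. We denote by $\lwf_{\mathcal C}(n)$ and $\amp_{\mathcal C}(n)$ the least number of models that suffices for every LWF, respectively AMP, CG with $n$ nodes.
\end{definition}

Thus, the statistical model of $G$ is exactly the intersection of the statistical models of a generating set.

\section{Causal Models that Are Sound for a CG}\label{sec:tools}

We first list the statements that a generating set has to supply. Let $H_i$ be the UG over $V_i$ that is complete except for the following pairs. In the LWF case, we omit the pairs that are non-adjacent in $G$ and have at least one node in $b_i$. In the AMP case, we omit the pairs that are non-adjacent in $G$ and have both nodes in $b_i$. For a non-empty $A\subseteq b_i$, let $N(A)$ be the nodes outside $A$ with a neighbor in $A$ in $H_i$. Define the statements
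\[
\langle A\rangle:\ A\ci V_i\setminus(A\cup N(A))\,|\,N(A),
\qquad
[A]:\ A\ci V_{i-1}\setminus pa(A)\,|\,pa(A).
\]
Note that $\langle A\rangle\in I(H_i)$. The statements $[A]$ are used only in the AMP case. The next lemma restates the block-recursive Markov properties. We prove the LWF case by the method of \cite{LDLL}, because we need it without positivity.

\begin{lemma}\label{lem:block}
$I(G)$ contains every $I(H_i)$ and, in the AMP case, every $[A]$. Any distribution that satisfies all these statements satisfies $I(G)$.
\end{lemma}

\begin{proof}
First, let $G$ be a LWF CG. The moral graph for a subset of $V_i$ is a subgraph of $H_i$, so $I(H_i)\subseteq I(G)$. For the second claim, use induction on $m$. Let $b=b_m$ and $X\ci_G Y|Z$, where $X\cup Y\cup Z$ meets $b$. By enlarging $X$ and $Y$, we may assume that the three sets partition the nodes of their moral graph. Since $pa(b)$ is complete there, we may assume that $pa(b)\subseteq X\cup Z$. The statement $X\setminus b\ci Y\setminus b\,|\,Z\setminus b$ is in $I(G)$, so it holds by induction. Moreover, $\langle b\rangle$ gives $b\ci Y\setminus b\,|\,(X\cup Z)\setminus b$. Contraction then gives $X\ci Y\setminus b\,|\,Z$. If $Y$ meets $b$, then $N(Y\cap b)\subseteq Z\cup(Y\setminus b)$, so $\langle Y\cap b\rangle$ gives $X\ci Y\cap b\,|\,Z\cup(Y\setminus b)$. Contraction gives $X\ci Y|Z$.

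Now, let $G$ be an AMP CG, and consider routes within $V_i$. A non-trivial statement of $I(H_i)$ has $X,Y\subseteq b_i$ and $V_{i-1}\subseteq Z$. A $Z$-open route from $X$ cannot leave $b_i$, so it is undirected and avoids $Z$. Hence, $I(H_i)\subseteq I(G)$. A route from $A$ to $V_{i-1}\setminus pa(A)$ first leaves $b_i$ by an edge $w\la p$. If this is its first edge, then $p$ is non-triplex and in $pa(A)$. Otherwise, $w$ is triplex and outside $pa(A)$. Hence, $[A]\in I(G)$.

By \cite[Theorem 2]{AMP}, a distribution satisfies $I(G)$ if (i) it is Markov wrt the DAG of blocks, (ii) given its parent blocks, each block is globally Markov wrt its undirected subgraph, and (iii) given $pa(A)$, each subset $A$ of a block is independent of the other nodes in the parent blocks. The statements $[b_i]$ give (i) by \cite{LDLL}. Together with $I(H_i)$, they give (ii). The statements $[A]$ give (iii). \qed
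\end{proof}

Two standard simplifications apply. Over $\mathcal N$ and $\mathcal P^+$, the pairwise Markov property of an UG implies the global one \cite[Theorem 3.7]{Lau}. So, $I(H_i)$ follows from the statements $\langle v\rangle$ for any set of nodes $v\in b_i$ that meets every non-adjacent pair of $H_i$. Over $\mathcal N$, the statement $[A]$ follows by composition from the statements $[v]$ with $v\in A$.

The next lemma builds sound models one block at a time.

\begin{lemma}\label{lem:build}
Let $D$ be a sound causal model over $V_{i-1}$. Let $A_1,\ldots,A_s$ with $s\geq 0$ be disjoint non-empty subsets of $b_i$ with no edge between any two of them. Let $F$ be the rest of $b_i$.
\begin{enumerate}
\item[(a)] Without new latent or selection nodes, $D$ extends to a sound model over $V_i$ that keeps the statements of $D$ and has $\langle A_1\rangle,\ldots,\langle A_s\rangle$.
\item[(b)] In the AMP case, with one new latent node, the extension can also have $[A]$ for every non-empty $A\subseteq F$.
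\item[(c)] There is a sound model over $V_i$ without latent nodes whose statements are $I(H_i)$. We call it the \emph{restart} at $b_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the following step on a sound model over a set $P$. Add a set $Q$ of nodes with a common new latent parent $\ell$, and give each $v\in Q$ further parents $B_v\subseteq P$. Write $B_A=\bigcup_{v\in A}B_v$. The step keeps the old statements, because no new node is an ancestor of an old one. We claim that it preserves soundness if $A\ci_G P\setminus B_A|B_A$ for all $A\subseteq Q$.

Let $X\ci Y|Z$ hold in the new model, and let $A=Q\cap(X\cup Y\cup Z)$. We may assume that $A\neq\emptyset$. In the moral graph for $X\cup Y\cup Z\cup S$, the node $\ell$ is adjacent to all of $A\cup B_A$. After deleting $Z\cup S$, the component of $\ell$ misses $X$ or $Y$, say $Y$. So, $Y\subseteq P$, and we may enlarge $X$ until $A\cup B_A\subseteq X\cup Z$. Then, $X\cap P\ci Y|Z\cap P$ holds in the old model and thus in $G$. The assumption gives $A\ci_G Y|(X\cup Z)\cap P$. Contraction gives $X\ci_G Y|Z$, as claimed. If $Q$ is a single node, then $\ell$ can be deleted.

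For (a), add the nodes of $F$ one by one, each with all the previous nodes of $V_i$ as parents. Then, add the nodes of each $A_j$ one by one, each with $N(A_j)$ and the previous nodes of $A_j$ as parents. These steps are sound because $\langle A_j\rangle\in I(G)$. The result has $\langle A_j\rangle$, because every edge with exactly one end in $A_j$ is an arrow from $N(A_j)$.

For (b), add $F$ in a single step with $B_v=pa(v)$, which is sound by Lemma \ref{lem:block}, and continue as before. The nodes of $F\setminus A$ are not ancestors of the nodes in $[A]$ or $S$. Without them and the later nodes, every edge with exactly one end in $A\cup\{\ell\}$ is an arrow from $pa(A)$. So, the model has $[A]$.

For (c), replace every edge $x-y$ of $H_i$ with $x\ra s_{xy}\la y$, where $s_{xy}$ is a selection node, as in \cite[Section 3]{Pena}. \qed
\end{proof}

We now turn to the limits of one causal model $D$ over $V$. A pair $\{x,y\}$ is \emph{separable} in $D$ if $x\ci_D y|Z$ for some $Z$. For $T\subseteq V$, let $an(T)$ be the nodes of $V$ that are in $T$ or have a directed path in $D$ to $T\cup S$. Thus, $an(\emptyset)$ contains the ancestors in $V$ of the selection nodes. The next lemma collects standard facts on ancestral separators and inducing paths \cite{RS,TPP}.

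\begin{lemma}\label{lem:an}
Let $x\ci_D y|Z$.
\begin{enumerate}
\item[(a)] If $\{x,y\}\subseteq T\subseteq Z\cup\{x,y\}$, then $x\ci_D y|Z\cap an(T)$ and $x\ci_D y|an(T)\setminus\{x,y\}$.
\item[(b)] There is no sequence from $x$ to $y$ in $an(x,y)\setminus Z$ whose consecutive nodes are inseparable.
\item[(c)] There is no sequence from $x$ to $y$ in $an(x,y)$ whose consecutive nodes $u,v$ are inseparable and satisfy $u\notin an(v)$ and $v\notin an(u)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both statements in (a) are tested in the moral graph for $T\cup S$. This is a subgraph of the moral graph for $\{x,y\}\cup Z\cup S$, which proves (a).

Let $H$ be the moral graph for $\{x,y\}\cup S$. Then, $Z\cup S$ meets every route from $x$ to $y$ in $H$. If $u,v\in an(x,y)$ are inseparable, then $an(u,v)\setminus\{u,v\}$ does not separate them. So, the moral graph for $\{u,v\}\cup S$, which is a subgraph of $H$, has a path between them whose inner nodes are latent. Concatenating such paths proves (b).

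In (c), $u$ and $v$ have no children among the ancestors of $\{u,v\}\cup S$. So, the path leaves $u$ through a latent parent of $u$, and enters $v$ from a latent parent of $v$. Two parents of a node of $H$ are equal or adjacent in $H$. We can therefore bypass all the inner nodes of the sequence, and join $x$ to $y$ through latent nodes only. This is a contradiction. \qed
\end{proof}

\begin{lemma}\label{lem:conflict}
Let $e$ and $f$ be disjoint pairs that are separable in a sound model. If each of them is contained in every separator of the other in $G$, then $e\cup f\subseteq an(\emptyset)$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:an}(a), $f\subseteq an(e)$ and $e\subseteq an(f)$. So, every node of $(e\cup f)\setminus an(\emptyset)$ is a proper ancestor of a node of the other pair, which is also outside $an(\emptyset)$. By acyclicity, there is no such node. \qed
\end{proof}

Given a generating set, call a model \emph{active} on $V_i$ if some pair in $V_i$ is separable in it. Let $a_i$ be the number of such models, so that $a_{i-1}\leq a_i$. We say that $b_i$ \emph{seals} if no pair in $V_{i-1}$ has a separator in $G$ that meets $b_i$. In a LWF CG, this holds if every node of $V_{i-1}$ has a child in $b_i$. In an AMP CG, it holds if every node of $V_{i-1}$ is a parent of every node of $b_i$.

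\begin{lemma}\label{lem:seal}
Consider a set that generates $G$ over $\mathcal N$, $\mathcal P^+$ or $\mathcal P$.
\begin{enumerate}
\item[(a)] Every non-adjacent pair of $G$ is separable in some model.
\item[(b)] If $b_i$ seals and $a_i=a_{i-1}$, then $b_i\cap an(\emptyset)=\emptyset$ in every model that is active on $V_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), make the two nodes dependent, and make every other node independent of all the rest. This distribution violates exactly the statements that have the two nodes on opposite sides. It violates $I(G)$, so some model has such a statement. In (b), the model also has a separable pair $\{x,y\}\subseteq V_{i-1}$. By Lemma \ref{lem:an}(a), $an(x,y)\setminus\{x,y\}$ is a separator in $G$. So, $an(x,y)$ misses $b_i$, and hence so does $an(\emptyset)$. \qed
\end{proof}

\section{Generation of LWF and AMP CGs over Positive Distributions}\label{sec:pos}

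The upper bounds below come from one strategy. We share each block among the models already built if they are enough, and otherwise we add a restart. The lower bounds show that this cannot be improved in the worst case.

\begin{theorem}\label{the:lwf}
For $n\geq 2$, $\lwf_{\mathcal N}(n)=\lwf_{\mathcal P^+}(n)=\lfloor(\sqrt{8n-7}-1)/2\rfloor$. No latent nodes are needed to attain this bound.
\end{theorem}

\begin{proof}
The claimed value is the largest $t$ with $t(t+1)/2+1\leq n$.

For the upper bound, note that a LWF or AMP CG with at most three nodes has the same separations as some DAG. Start with one such DAG for the largest $V_i$ with at most three nodes, which may be $V_0$. Treat the remaining blocks in order. Assume that we have $s$ models when we reach $b_i$. If the subgraph induced by $b_i$ has a proper coloring with $s$ colors, then apply Lemma \ref{lem:build}(a) to the $j$-th model with the singletons of color $j$. This supplies $\langle v\rangle$ for all $v\in b_i$. Otherwise, $|b_i|\geq s+1$. In that case, extend the $s$ models by Lemma \ref{lem:build}(a) with $F=b_i$, and add the restart at $b_i$. The final set generates $G$ by Lemma \ref{lem:block}. The second model appears only when $|V_i|\geq 4$. So, if we end with $t\geq 2$ models, then $n\geq 4+\sum_{s=3}^t s=t(t+1)/2+1$.

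For the lower bound, begin with $n+1-t(t+1)/2\geq 2$ nodes and no edges. For $s=2,\ldots,t$, append a complete block with $s$ nodes. Choose distinct earlier nodes $p_v$, one for each node $v$ of the new block. Add all the arrows from the earlier nodes to the new block, except the arrows $p_v\ra v$. The result has $n$ nodes, and every appended block seals.

By Lemma \ref{lem:seal}(a), some model is active on the initial nodes. Let $b_i$ be the appended block with $s$ nodes. Assume that $a_{i-1}\geq s-1$ but $a_i<s$, so that $a_i=a_{i-1}$. Then, two of the $s$ non-adjacent pairs $\{p_v,v\}$ are separable in the same model, say those for $u$ and $v$. The moral graph for any set containing $u$ has the paths $p_u-v-u$ and $p_u-p_v-u$. So, every separator of $\{p_u,u\}$ contains $\{p_v,v\}$, and vice versa. Lemma \ref{lem:conflict} gives $u\in an(\emptyset)$, which contradicts Lemma \ref{lem:seal}(b). By induction, at least $t$ models are needed. \qed
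\end{proof}

The proof also says something about individual CGs. For instance, the next result shows that two plain DAGs suffice whenever $G_U$ is a forest.

\begin{corollary}\label{cor:col}
Over $\mathcal N$ and $\mathcal P^+$, a LWF CG is generated by $t$ DAGs without latent or selection nodes if $G_U$ is $t$-colorable. For each fixed $t\geq 3$, it is NP-hard to decide whether a LWF CG is generated by at most $t$ causal models.
\end{corollary}

\begin{proof}
For the first claim, start the construction above with $t$ empty DAGs over $V_0$. No restart occurs. For the second, let $U$ be a connected UG with at least two nodes. Take the CG in the lower bound above with enough initial nodes, and append $U$ as a last block, with arrows chosen in the same way. If $U$ is $t$-colorable, then $t$ models suffice by the first claim. Conversely, if $t$ models suffice, then all are active before the last block. Color each node $v$ of $U$ with a model in which $\{p_v,v\}$ is separable. By the argument above, adjacent nodes get different colors. \qed
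\end{proof}

For AMP CGs, the answer depends slightly on whether the composition property is available. Recall that a \emph{cocktail party graph} with $s$ pairs is an UG with $2s$ nodes whose only non-adjacent pairs are $s$ disjoint pairs $e_1,\ldots,e_s$. If it is a block $b_i$, then every separator of $e_j$ contains $b_i\setminus e_j$.

\begin{theorem}\label{the:amp}
For $n\geq 2$,
\[
\amp_{\mathcal N}(n)=\lfloor(\sqrt{4n+9}-1)/2\rfloor
\quad\text{and}\quad
\amp_{\mathcal P^+}(n)=\lfloor(\sqrt{4n-7}+1)/2\rfloor.
\]
\end{theorem}

\begin{proof}
The claimed values are the largest $t$ with $t(t+1)-2\leq n$ and with $t(t-1)+2\leq n$, respectively. Both are one for $n\leq 3$, which is correct. So, let $n\geq 4$.

\emph{Upper bounds.} Start as in Theorem \ref{the:lwf}, and assume that we have $s$ models when we reach $b_i$. Take a maximal family $e_1,\ldots,e_r$ of disjoint non-adjacent pairs in $b_i$, and let $e_j=\emptyset$ for $j>r$. If $s\geq 2$ and $r\leq s$, then we can apply Lemma \ref{lem:build}(b) to the $j$-th model with the singletons of $e_j$. By maximality, the resulting statements $\langle v\rangle$ imply $I(H_i)$. Each $v\in b_i$ is outside $e_1$ or $e_2$, so every $[v]$ is supplied. This suffices over $\mathcal N$. If $r\leq s-1$, then the last model has every $[A]$, which suffices over $\mathcal P^+$.

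In the remaining cases, extend the models by Lemma \ref{lem:build}(b) with $F=b_i$, and add the restart at $b_i$. The second model appears only when $|V_i|\geq 4$. Passing from $s\geq 2$ to $s+1$ models requires $|b_i|\geq 2s+2$ over $\mathcal N$, and $|b_i|\geq 2s$ over $\mathcal P^+$. Summing these sizes gives both bounds.

\emph{Lower bound over $\mathcal N$.} Begin with the CG formed by $u-w-v$ and $p\ra w$, plus enough isolated nodes to reach $n$ in the end. At least two models are active on these nodes. Otherwise, $\{u,v\}$, $\{p,u\}$ and $\{p,v\}$ are separable in one model. Every separator of $\{u,v\}$ contains $w$, whereas no separator of the other two pairs does. By Lemma \ref{lem:an}(a), $w$ is in $an(u,v)$ but in neither $an(p,u)$ nor $an(p,v)$, which is impossible.

For $s=3,\ldots,t$, append a cocktail party block $b_i$ with $s$ pairs, with all the arrows from the earlier nodes. It seals. If $a_{i-1}\geq s-1$ but $a_i<s$, then two of its pairs are separable in one model. This contradicts Lemmas \ref{lem:conflict} and \ref{lem:seal}(b). So, $t$ models are needed.

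\emph{Lower bound over $\mathcal P^+$.} Begin in the same way. For $s=2,\ldots,t-1$, append a cocktail party block $b_i$ with pairs $e_1,\ldots,e_s$. Choose four distinct earlier nodes $p_{cd}$, one for each $c\in e_1$ and $d\in e_2$. The children of $p_{cd}$ in $b_i$ are just $c$ and $d$. Every other earlier node is a parent of all of $b_i$. It is enough to show that $a_{i-1}\geq s$ implies $a_i>s$. Assume to the contrary that $a_{i-1}=a_i=s$.

If two of the pairs $e_j$ are separable in one model, then $b_i\subseteq an(\emptyset)$ by Lemmas \ref{lem:conflict} and \ref{lem:an}(a). Since the model is active on $V_{i-1}$, some pair $\{x,y\}\subseteq V_{i-1}$ then has a separator containing $b_i$. However, such a set opens a path $x\ra c-d\la y$ with $c\in e_1$ and $d\in e_2$. Consequently, we can name the active models $D_1,\ldots,D_s$ so that $e_j$ is separable in $D_j$. In $D_j$, we have $b_i\subseteq an(e_j)$.

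Fix $c\in e_1$ and $d\in e_2$, let $c'$ and $d'$ be their partners, and let $p=p_{cd}$. For each $j\geq 3$, choose $w_j\in e_j$ such that $c\in an(w_j)$ in $D_j$. Let $A=\{c',d',w_3,\ldots,w_s\}$ and $T=A\cup\{p\}$. Consider the positive distribution proportional to $1+\frac12\prod_{v\in T}f_v$, where $f_v$ is a non-zero function of the state of $v$ that sums to zero and satisfies $|f_v|\leq 1$. It violates $[A]$. Moreover, it can violate $X\ci Y|Z$ only if $T\subseteq X\cup Y\cup Z$ and $T$ meets both $X$ and $Y$. As $A$ is complete, some $D_j$ must have a statement $p\ci v|Z$ with $v\in A$ and $A\setminus\{v\}\subseteq Z$. We say that this model \emph{serves} $(c,d)$.

In this model, $an(T)\setminus\{p,v\}$ is a separator of $\{p,v\}$ by Lemma \ref{lem:an}(a). The node $v$ is adjacent to $c$ or $d$, say $d$. The path $p\ra d-v$ shows that $d\notin an(T)$. The path $p\ra c-d-v$ then shows that $c\notin an(T)$. By the choice of the nodes $w_j$, the model is $D_1$ or $D_2$. Moreover,
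\begin{equation}\label{eq:serve}
c,d\notin an(c',d')\quad\text{in any model that serves }(c,d).
\end{equation}
Now, $D_1$ cannot serve both $(c,d)$ and $(c',d)$, because (\ref{eq:serve}) would contradict $d\in an(c,c')$. Nor can it serve both $(c,d)$ and $(c',d')$, because by (\ref{eq:serve}) the sequence $c,d',d,c'$ would contradict Lemma \ref{lem:an}(c). So, the pairs served by $D_1$ share their first node. Likewise, those served by $D_2$ share their second node. Then, at most three of the four pairs are served, which is a contradiction. \qed
\end{proof}

The square roots depend on selection bias. For AMP CGs, they depend on latent nodes as well.

\begin{proposition}\label{pro:need}
Let $n\geq 4$. Over $\mathcal N$ and $\mathcal P^+$, some UG with $n$ nodes needs at least $\lfloor n/2\rfloor$ models if selection nodes are forbidden. Some AMP CG with $n$ nodes needs at least $\lfloor n/2\rfloor$ models if latent nodes are forbidden.
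\end{proposition}

\begin{proof}
For the first claim, take a cocktail party graph with $\lfloor n/2\rfloor$ pairs, plus an isolated node if $n$ is odd. By Lemma \ref{lem:conflict}, at most one of the pairs is separable in each model.

For the second, take $\lceil n/2\rceil$ nodes and append a complete block with $\lfloor n/2\rfloor$ nodes, with arrows as in Theorem \ref{the:lwf}. Assume that $\{p_u,u\}$ and $\{p_v,v\}$ are separable in one model. No separator of $\{p_u,u\}$ contains $v$, because of $p_u\ra v-u$. So, $v\notin an(u)$ and likewise $u\notin an(v)$. Since $u$ and $v$ are inseparable, they have latent parents, as seen in the proof of Lemma \ref{lem:an}(c). \qed
\end{proof}

\section{Generation over Arbitrary Discrete Distributions}\label{sec:all}

Without positivity, pairwise statements no longer suffice. Their role is taken over by minimal separators. A \emph{minimal separator} of an UG $U$ is an inclusion minimal separator $R$ of some pair of nodes. Equivalently, $U-R$ has two components each of whose neighborhoods is exactly $R$. Let $\sep(k)$ be the maximum number of minimal separators of an UG with $k$ nodes. Adding a node adjacent to all the others preserves their number, so $\sep$ is non-decreasing.

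The limit $\gamma=\lim_k\sep(k)^{1/k}$ exists. To see it, let $g(k)$ be the maximum number of minimal separators of one fixed pair in an UG with $k$ further nodes. Gluing two UGs along the pair gives $g(k+l)\geq g(k)g(l)$. Moreover, $g(k)\leq\sep(k+2)\leq\binom{k+2}{2}g(k)$. So, Fekete's lemma applies.

\begin{theorem}\label{the:all}
As $n\ra\infty$,
\[
\lwf_{\mathcal P}(n)=(1+o(1))\frac{n}{\log_2 n}
\quad\text{and}\quad
\amp_{\mathcal P}(n)=(1+o(1))\frac{n}{\log_\gamma n}.
\]
If selection nodes are forbidden, then both numbers become $\gamma^{n+o(n)}$.
\end{theorem}

\begin{proof}
\emph{Upper bounds.} Let $R$ be a minimal separator of $H_i$. By Lemma \ref{lem:build}(a), one model can supply $\langle A\rangle$ for all the components $A$ of $H_i-R$ that lie in $b_i$. Doing so for every $R$ implies $I(H_i)$. Indeed, by contraction it is enough to derive the statements $x\ci y|Z$ of $I(H_i)$. The set $Z$ contains a minimal separator $R$ of $\{x,y\}$. Since $V_{i-1}$ is complete in $H_i$, the component $A$ of $x$ or that of $y$ in $H_i-R$ lies in $b_i$. Then, $\langle A\rangle$ gives $x\ci y|Z$.

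In the LWF case, every minimal separator of $H_i$ is $N(A)$ for some $A\subseteq b_i$, so there are at most $2^{|b_i|}$. In the AMP case, each is the union of $V_{i-1}$ and a minimal separator of the block, so there are at most $\sep(|b_i|)$. Use restarts for the blocks with more than $k$ nodes, and one common family of models for all the other blocks. In the AMP case, use one more model for all the statements $[A]$. By Lemma \ref{lem:block},
\[
\lwf_{\mathcal P}(n)\leq n/k+2^k
\quad\text{and}\quad
\amp_{\mathcal P}(n)\leq n/k+\sep(k)+1.
\]
Take $k=\lfloor(1-\varepsilon)\log_2 n\rfloor$ and $k=\lfloor(1-\varepsilon)\log_\gamma n\rfloor$ respectively, with $\varepsilon>0$ arbitrarily small. Without restarts, $\sep(n)+1$ models suffice under both interpretations.

For the lower bounds, we use the usual kind of counterexample to the intersection property, cf. \cite{Mat}. For $T\subseteq V$, let $q_T$ be the distribution in which the nodes of $T$ copy one fair coin and the other nodes are constant. It violates $X\ci Y|Z$ iff $T$ meets $X$ and $Y$ but not $Z$. Therefore,
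\begin{equation}\label{eq:coin}
\begin{array}{l}
\text{if $q_T$ violates $I(G)$, then some model has a statement}\\
\text{$x\ci y|Z$ with $x,y\in T$ and $Z\cap T=\emptyset$.}
\end{array}
\end{equation}

\emph{Lower bound for LWF CGs.} Let $k$ be the least integer with $\binom{k}{\lfloor k/2\rfloor}\geq n$, so that $k\sim\log_2 n$. Let $t=\lfloor(n-1)/k\rfloor$. Begin with $n-tk\geq 1$ nodes, and append $t$ complete blocks with $k$ nodes each. When appending $b_i$, assign distinct sets $A_p\subseteq b_i$ of size $\lfloor k/2\rfloor$ to the nodes $p\in V_{i-1}$, and add $p\ra v$ for every $v\in b_i\setminus A_p$. The block seals.

For $T=A_p\cup\{p\}$, the distribution $q_T$ violates $\langle A_p\rangle$. Since $A_p$ is complete, (\ref{eq:coin}) gives a model with a statement $p\ci v|Z$, where $v\in A_p$ and $Z\cap A_p=\emptyset$. We say that the model \emph{serves} $p$ at $v$. We claim that a model with $b_i\cap an(\emptyset)=\emptyset$ serves at most one node at each $v$.

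Assume that it serves $p$ at $v$ through $Z$, and also $p'\neq p$ at $v$. Choose $u\in A_p\setminus A_{p'}$ and $u'\in A_{p'}\setminus A_p$. Both differ from $v$. By Lemma \ref{lem:an}(a), $Z\cap an(p,v)$ is a separator of $\{p,v\}$ in $G$. It must meet the path $p-p'-u-v$ of the moral graph, and $u\notin Z$. Hence, $p'\in an(p,v)$. The path $p'\ra u-v$ gives $u\in an(p',v)\subseteq an(p,v)$. As $u$ and $v$ are inseparable, Lemma \ref{lem:an}(b) shows that $\{p,u\}$ is separable. By symmetry, so is $\{p',u'\}$. The moral paths $p-u'-u$ and $p-p'-u$ show that every separator of $\{p,u\}$ contains $\{p',u'\}$, and the converse is symmetric. Lemma \ref{lem:conflict} gives $u\in an(\emptyset)$, which proves the claim.

Now, let $b_i$ be the $s$-th appended block. If $a_{i-1}\geq s-1$ but $a_i<s$, then at most $k(s-1)$ nodes are served, by the claim and Lemma \ref{lem:seal}(b). However, all the nodes of $V_{i-1}$ must be served, and $|V_{i-1}|>k(s-1)$. By induction, at least $t$ models are needed.

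\emph{Lower bound for AMP CGs.} Let $U$ be a connected UG with $k$ nodes and $\sep(k-1)$ minimal separators. Assume that $U$ is the subgraph induced by a block $b_i$. For each minimal separator $R$ of $U$, fix two components $A$ and $B$ of $U-R$ with neighborhood $R$. Then, $q_{A\cup B}$ violates $\langle A\rangle$. Since $A$ and $B$ are connected, (\ref{eq:coin}) gives a model with a statement $x\ci y|Z$, where $x\in A$, $y\in B$ and $Z$ misses $A\cup B$. We say that the model \emph{serves} $R$ at $(x,y)$. We claim that a model with $b_i\cap an(\emptyset)=\emptyset$ serves at most $k$ separators at each $(x,y)$, and so at most $k^3$ in all.

Let $W=an(x,y)\cap b_i$, ordered by a topological ordering of the model. Define an UG $C$ over $W$ by joining $u<v$ when $U$ has a path between them each of whose inner nodes is outside $W$ or later than $v$. Any two earlier neighbors of a node are adjacent, so $C$ is chordal. Hence, it has at most $k$ minimal separators \cite{BP}.

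Nodes $u<v$ that are adjacent in $C$ are inseparable. Otherwise, by Lemma \ref{lem:an}(a), the path that joins them has an inner node in $an(u,v)$. This node is not in $an(\emptyset)$, so it is a proper ancestor of $u$ or $v$. It is then in $W$ and earlier than $v$, which is a contradiction.

Assume that the model serves $R$ at $(x,y)$ through $Z$. By Lemma \ref{lem:an}(b), $Z$ contains a minimal separator $R'$ of $\{x,y\}$ in $C$. The nodes of $W$ on any path from $x$ to $y$ in $U$ form a path in $C$. So, $R'$ also separates $x$ from $y$ in $U$. As $R'$ misses $A\cup B$, it must contain $R$. Therefore, $A$ is the component of $x$ in $U-R'$, and $R$ is its neighborhood. Thus, $R'$ determines $R$. Since $C$ depends only on the model and $(x,y)$, the claim follows.

Let $k$ be the least integer with $\sep(k-1)>k^3n$, so that $k\sim\log_\gamma n$. Let $t=\lfloor n/k\rfloor$. Begin with $n-tk$ nodes and append $t$ copies of $U$, each with all the arrows from the earlier nodes. Each copy seals. Let $b_i$ be the $s$-th copy. If $a_{i-1}\geq s-1$ but $a_i<s$, then at most $k^3(s-1)<\sep(k-1)$ separators are served, which is impossible. So, at least $t$ models are needed.

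Finally, let $k=n$ and $G=U$, which has the same separations under both interpretations. If selection nodes are forbidden, then the claim applies to every model. So, at least $\sep(n-1)/n^3=\gamma^{n+o(n)}$ models are needed. \qed
\end{proof}

\section{Discussion}\label{sec:dis}

The justification in \cite{Pena} uses two causal models and recovers a CG up to inclusion optimality. We have shown that imposing causal models jointly recovers it exactly, and we have determined how many models this takes in the worst case. As in \cite{Pena}, the result concerns the independencies of the causal models. The models need not agree on the directions of their arrows, and we do not claim that any one of them is the true mechanism.

Selection bias is what keeps the number small. It reduces the worst case from at least linear to order $\sqrt n$ for positive distributions, and from exponential to sublinear in general. Latent nodes distinguish the two interpretations. Our optimal bounds for LWF CGs do not use them, whereas AMP CGs can need $\lfloor n/2\rfloor$ models without them.

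Two questions remain. We have not characterized the CGs that two causal models generate, and Corollary \ref{cor:col} leaves the complexity of recognizing them open. Moreover, the constant for AMP CGs in Theorem \ref{the:all} is given in terms of $\gamma$. Computing it is therefore equivalent to the extremal problem on minimal separators studied in \cite{FV,GM}.

\end{document}
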